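# How Much Correlated Noise Can a Factorized Denoiser Undo?

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous time discrete denoising models corrupt each dimension independently, and their time reversal then needs only one posterior marginal per dimension. We study how far independence can be relaxed. For an irreducible, time-homogeneous forward process, we prove that these marginals determine the reverse rate only if the dimensions are corrupted independently. Exact generation is nevertheless possible with correlated noise. We consider processes that corrupt blocks of dimensions at once, treat the $S$ symbols symmetrically, and have equal single-dimension rates. If the rate of each block is small relative to the rates of its sub-blocks, with coupling at most $1/(42+14\log S)$, we construct a generative process that follows the forward marginals exactly. It uses only the factorized denoiser, and makes $O(D\log(1/\delta))$ expected evaluations to reach a small time $\delta$ in $D$ dimensions. The order $1/\log S$ is optimal among samplers in which each jump consults the denoiser in one dimension.

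## 1 Introduction

A denoising model for data in $\mathcal X^D$, with $|\mathcal X|=S$, cannot output a posterior over all $S^D$ clean states. It outputs $D$ categorical distributions, one per dimension. Campbell et al. [1, Proposition 3 and Appendix G] showed that in continuous time this loses nothing: if the forward process corrupts the dimensions independently, these $D$ marginals determine the reverse rate.

Independence restricts the design of the forward process. It excludes corrupting adjacent tokens or nearby pixels together. Linear Gaussian diffusions have no such restriction, because their score is an affine function of the posterior mean for any nondegenerate noise covariance. We ask whether the restriction is needed for discrete data, and give an answer in three parts.

First, it is needed for time reversal. We prove a converse to the result of [1] for every irreducible, time-homogeneous rate matrix (Theorem 1). Arbitrarily weak corruption of adjacent pairs already makes the joint posteriors of all sets of $D-1$ dimensions insufficient (Proposition 1).

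Second, it is not needed for generation. For weakly coupled, symbol-symmetric block noise, we construct a process that is not the time reversal but has exactly the same marginals (Theorem 2). It replaces single tokens by draws from the denoiser and adds carefully chosen noise. With a learned denoiser, its error is bounded by a weighted cross-entropy loss (Proposition 3).

Third, there is a limit. Our construction tolerates coupling of order $1/\log S$ in every dimension. We prove that no sampler consulting one dimension of the denoiser per jump can follow the marginals beyond this order, however fast it runs (Theorem 3).

All proofs are in the Appendix. Logarithms are natural.

## 2 Background on Factorized Denoisers

Let $S\ge2$ and let $R$ be an irreducible rate matrix on $\mathcal X^D$. The forward Continuous Time Markov Chain (CTMC) has kernel $P_t=e^{tR}$ and marginals $q_t=p_{\rm data}P_t$. By [1, Proposition 1], its time reversal has rates

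$$
\hat R_t(x,y)=R(y,x)\sum_z \frac{P_t(z,y)}{P_t(z,x)}\,q_{0|t}(z|x),\qquad y\neq x, \tag{1}
$$

where $q_{0|t}(\cdot|x)$ is the posterior of the clean state. The *factorized denoiser* consists of the marginals

$$
m_t^d(x)=\mathrm{Law}(x_0^d\mid x_t=x),\qquad d=1,\dots,D.
$$

We say that $R$ *factorizes* if it is a sum of $D$ rate matrices, the $d$th of which reads and changes only dimension $d$. In this case the ratio in (1) depends on one dimension of $z$, so the factorized denoiser determines $\hat R_t$.

A generative process does not have to be the time reversal. A *tokenwise sampler* is a CTMC, run backwards in time, with rates

$$
Q_t(x,y)=\sum_{d=1}^D g_{t,d}\big(x,y,m^d_t(x)\big),\qquad y\ne x. \tag{2}
$$

The functions $g_{t,d}\ge0$ may depend on $R$ but not on $p_{\rm data}$. They may be nonlinear, and a jump may change any number of dimensions. The reverse rate and the corrector rate of [1] both have this form.

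The sampler is *exact* if, for every $p_{\rm data}$ and almost every $t>0$,

$$
q_tQ_t=-\partial_tq_t. \tag{3}
$$

This is the Kolmogorov equation for a process that starts from $q_T$ and has law $q_t$ at each time $t<T$.

## 3 Time Reversal Forces Independent Noise

Our first result places no restriction on how the denoiser outputs are combined.

**Theorem 1.** *Let $R$ be an irreducible, time-homogeneous rate matrix on $\mathcal X^D$. The following are equivalent.*

1. *There is a function $F$ such that $\hat R_t(x,y)=F(t,x,y,m_t^1(x),\dots,m_t^D(x))$ for all $t>0$, all $x\neq y$ and all strictly positive $p_{\rm data}$.*
2. *$R$ factorizes.*

The first condition makes the ratio in (1) a sum of one-dimensional functions of $z$. Integrating the Kolmogorov equation shows that its logarithm is such a sum too. Only a function of a single dimension can have both properties.

Moving to pairwise or other low order posteriors does not repair the failure. Arrange $D\ge3$ dimensions in a cycle. *Ring noise of strength $\gamma$* redraws each dimension uniformly at rate $1$, and redraws each adjacent pair uniformly at rate $\gamma$.

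**Proposition 1.** *For ring noise of any strength $\gamma>0$, the reverse rate is not determined, in the sense of Theorem 1, by the joint posteriors of all sets of $D-1$ dimensions.*

## 4 Exact Generation Without Time Reversal

### 4.1 Block Noise

For each nonempty $A\subseteq\{1,\dots,D\}$, fix a rate $c_A\ge0$. At this rate, every dimension in $A$ changes to an independent, uniformly chosen different symbol. These are exactly the rate matrices that are invariant under relabeling the symbols in each dimension, so they are the natural correlated versions of the uniform rate in [1].

We assume that the rates $c_{\{d\}}$ are equal and positive, and rescale time so that $c_{\{d\}}=1$. We call the resulting process *block noise*.

Block noise has *coupling at most $\varepsilon$* if there is a nonnegative $D\times D$ matrix $\Gamma$, with row sums at most $\varepsilon$, such that

$$
c_{A\cup\{d\}}\le c_A\sum_{j\in A}\Gamma_{dj}\qquad\text{for all nonempty }A\text{ and all }d\notin A. \tag{4}
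$$

Blocks may have any size and need not be local. If only singletons and pairs occur, the condition says that $\sum_jc_{\{d,j\}}\le\varepsilon$ for each $d$, where the sum is over $j\ne d$.

Write $\kappa=S/(S-1)\in(1,2]$. Before rescaling, ring noise has $c_{\{d\}}=(1+2\gamma/S)/\kappa$ and $c_{\{d,d+1\}}=\gamma/\kappa^2$. Its coupling is therefore at most $2\gamma$.

### 4.2 The Generative Process

Identify $\mathcal X$ with $\mathbb Z_S$. We work with signed measures on $\mathbb Z_S^D$. Products and exponentials of measures refer to convolution, and a scalar denotes that multiple of the point mass at the origin. Inequalities between measures are pointwise. The mass of a nonnegative measure $\mu$ is written $|\mu|$.

Let $\sigma_d$ be the uniform law on the $S-1$ nonzero shifts of dimension $d$, and let $\sigma_A=\prod_{d\in A}\sigma_d$. Then

$$
q_t=p_{\rm data}\,e^{tr},\qquad r=\sum_Ac_A(\sigma_A-1).
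$$

To *reset* dimension $d$ is to replace $x^d$ by a draw from $m_t^d(x)$. A reset depends on the data distribution. Its effect on $q_t$, however, is convolution with a signed measure that does not.

**Proposition 2.** *For block noise, resetting dimension $d$ of a sample from $q_t$ gives a sample from $q_tK_{t,d}$, where*

$$
K_{t,d}=1+(1-\sigma_d)\frac{e^{\kappa t\eta_d}-1}{\kappa},\qquad \eta_d=\sum_{A\ni d}c_A\sigma_{A\setminus\{d\}}.
$$

Given nonnegative measures $Y_{t,1},\dots,Y_{t,D}$ and $a_t$, the *reset sampler* has two kinds of events:

- At rate $Y_{t,d}(v)$, reset dimension $d$ and then add $v$ to the state.
- At rate $a_t(v)$, add $v$ to the state.

This is a tokenwise sampler. Its event times do not depend on the state, and only events of the first kind evaluate the denoiser. By Proposition 2, it is exact if

$$
\sum_d\big(Y_{t,d}K_{t,d}-|Y_{t,d}|\big)+a_t-|a_t|=-r. \tag{5}
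$$

The difficulty is to solve (5) with nonnegative measures.

**Theorem 2.** *For any $S\ge2$ and $D\ge1$, consider block noise with coupling at most*

$$
\varepsilon=\frac1{42+14\log S}.
$$

*There are nonnegative measures $Y_{t,d}$ and $a_t$, piecewise continuous in $t>0$ and independent of $p_{\rm data}$, for which the reset sampler is exact. For any $0<\delta<T$, its expected number of denoiser evaluations on $[\delta,T]$ is at most*

$$
2D\log(1+1/\delta)+3D.
$$

For example, take ring noise with $0<\gamma\le1/(84+28\log S)$. Its time reversal cannot be computed from posteriors of order $D-1$, yet its marginals can be followed exactly with posteriors of order one.

The proof uses two constructions. At early times, a reset removes one token of a block corruption and leaves the rest behind. Cancelling this remainder creates further remainders, and condition (4) makes the resulting series converge up to times of order $1/\varepsilon$. At late times, a reset has so large an effect that we can use signed coefficients and compensate for their negative parts. This works from times of order $\log S$ onwards. The hypothesis of Theorem 2 makes the two ranges meet.

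### 4.3 Error Bound

**Proposition 3.** *Run the sampler of Theorem 2 from the uniform distribution at time $T$, using a learned denoiser $m^{\theta,d}_t$. Its law $p^\theta_\delta$ at time $\delta$ satisfies*

$$
\mathrm{KL}(q_\delta\,\|\,p^\theta_\delta)\le DSe^{-2T}+\int_\delta^T\sum_d|Y_{t,d}|\;\mathbb E_{q_t(x)}\Big[\mathrm{KL}\big(m_t^d(x)\,\|\,m_t^{\theta,d}(x)\big)\Big]\,dt.
$$

*Moreover, $\|q_\delta-p_{\rm data}\|_{\rm TV}\le2D\delta$.*

The integral is the excess of a weighted per-dimension cross-entropy loss over its minimum. Thus the direct denoising objective of [1, Appendix D], with data-independent weights, controls generation under correlated noise.

## 5 Limits on the Correlation

### 5.1 A Criterion for Exactness

For block noise, exactness reduces to a finite linear program. Let $N_t=\{i:x_t^i\ne x_0^i\}$ be the set of corrupted dimensions. Call a dimension *clean* if it is not in $N_t$.

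A *move* is specified by a dimension $d$, an initial and a final status for $d$ (each clean or corrupted), and a set $V\not\ni d$. If $d$ does not have the initial status, the move does nothing. Otherwise it gives $d$ the final status and changes each dimension in $V$ to a uniformly chosen different symbol. Hence a clean dimension in $V$ becomes corrupted. A corrupted dimension in $V$ becomes clean with probability

$$
\lambda=\frac1{S-1},
$$

independently of the others.

For a real function $f$ of the corrupted set, the *drift* of a move at time $t$ is the expected change in $f$ when the move is applied to $N_t$.

**Proposition 4.** *Fix block noise and $t>0$. Exactly one of the following holds.*

1. *Some tokenwise sampler satisfies (3) at time $t$ for every $p_{\rm data}$.*
2. *There is a function $f$ such that every move has nonpositive drift at time $t$, and $\frac{d}{ds}\mathbb Ef(N_s)\big|_{s=t}<0$.*

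We call a function as in the second case a *certificate*. Its mean must increase in reverse time, but no move can increase it.

### 5.2 Lower Bounds

**Theorem 3.** *Let $D\ge3$, $0<\gamma\le1$ and $S>1+8^{2+1/\gamma}$. Ring noise of strength $\gamma$ has no exact tokenwise sampler.*

For a vocabulary of $50{,}000$ symbols, the theorem covers every $\gamma\in[0.32,1]$.

Under ring noise, the tokens that survive tend to be adjacent. A tokenwise sampler can deliberately restore only one token per jump, and with a large alphabet it seldom restores another by chance. The certificate shows that it cannot create adjacent clean pairs quickly enough without creating too many isolated clean tokens.

Let $\varepsilon^*(S)$ be the supremum of those $\varepsilon$ for which every block noise of coupling at most $\varepsilon$, in every dimension, has an exact tokenwise sampler. For $S\ge514$, Theorems 2 and 3 give

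$$
\frac1{42+14\log S}\;\le\;\varepsilon^*(S)\;\le\;\frac{2\log 8}{\log((S-1)/64)}.
$$

In particular, $\varepsilon^*(S)=\Theta(1/\log S)$ as $S\to\infty$.

Condition (4) compares each block with its sub-blocks. It cannot be replaced by a bound on the total rate of block events.

**Proposition 5.** *Let $S\ge2$ and arrange $D\ge7$ dimensions in a cycle. Set $c_{\{d\}}=1$ and $c_{\{d-1,d,d+1\}}=\gamma$, with all other rates zero. For every $\gamma>0$, there is no exact tokenwise sampler.*

## 6 Related Work

The closest work is [1], which proves the implication from factorized noise to factorized denoisers in Theorem 1. The earlier discrete time models [2, 3] also corrupt dimensions independently. Recent studies examine denoiser parameterizations [4, 5], learn the forward process [6], and sharpen sampling guarantees for uniform and masking noise [7]. We know of no earlier converse to [1, Proposition 3], and no earlier construction that follows the marginals of overlapping block noise using its factorized denoiser.

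Score parameterizations [8] bypass the denoiser and learn one ratio per allowed transition. They can represent the reversal of correlated noise, but ring noise already has order $DS^2$ transitions out of each state. Our sampler keeps the usual $DS$ outputs.

Several ingredients come from earlier work. The freedom to change the rates while preserving the marginals underlies the corrector of [1], discrete flow matching [9, 10] and generator matching [11]. Resetting a token from its posterior is the basic operation in [9, 10], where the conditional path factorizes over dimensions. Restoring a law after thinning by adding independent noise is the idea of discrete self-decomposability [12]. For independent noise on the hypercube, uniformization gives exact simulation with a nearly linear number of evaluations [13]. Our contribution to the construction is the nonnegative solution of (5).

## 7 Discussion

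For irreducible, time-homogeneous noise, the factorization assumption of [1] is necessary for computing the time reversal from a factorized denoiser. It is not necessary for exact generation. Within block noise, tokenwise samplers tolerate coupling of order exactly $1/\log S$.

Several limitations remain. Theorem 1 does not cover absorbing processes. Theorem 3 and Proposition 5 concern exact tracking of the marginals by rates of the form (2). They do not exclude approximate samplers, or rates that combine several dimensions of the denoiser nonadditively. Theorem 2 counts denoiser evaluations, and we have not bounded the arithmetic cost of drawing the auxiliary noise. Finally, our two bounds on $\varepsilon^*(S)$ differ asymptotically by a factor of about $60$.

# Appendix

Section A treats time reversal, Section B constructs the sampler, and Section C proves the lower bounds.

## A Proofs for Time Reversal

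Call $y\to x$ an *edge* if $y\neq x$ and $R(y,x)>0$. Let $\mathrm{dist}(z,x)$ be the length of a shortest directed path from $z$ to $x$. Expanding $e^{tR}$ shows that, as $t\downarrow0$, the entry $P_t(z,x)$ is asymptotic to a positive multiple of $t^{\mathrm{dist}(z,x)}$. Write

$$
h_t^{y,x}(z)=\frac{P_t(z,y)}{P_t(z,x)}.
$$

**Lemma 1.** *Let $\mathcal V$ be a linear space of functions on $\mathcal X^D$ that contains the constants. Suppose that, over strictly positive data distributions, each $\hat R_t(x,y)$ is determined by the expectations of $\mathcal V$ under $q_{0|t}(\cdot|x)$. Then $\mathcal V$ contains $h_t^{y,x}$ for every edge $y\to x$ and every $t>0$. It also contains $\log P_t(\cdot,x)$ and $\mathrm{dist}(\cdot,x)$ for every $x$.*

*Proof.* All entries of $P_t$ are positive. For fixed $t$ and $x$, the posterior therefore ranges over all strictly positive distributions.

Suppose $h_t^{y,x}\notin\mathcal V$ for an edge $y\to x$. Choose a signed measure that annihilates $\mathcal V$ but not $h_t^{y,x}$. It has total mass zero. Adding a small multiple of it to the uniform posterior preserves all expectations of $\mathcal V$ and changes (1), a contradiction.

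The Kolmogorov equation now gives

$$
\partial_t\log P_t(\cdot,x)=R(x,x)+\sum_{y\ne x}R(y,x)h_t^{y,x}\in\mathcal V.
$$

By irreducibility, $\log P_t(\cdot,x)$ tends to a constant function as $t\to\infty$. Since $\mathcal V$ is closed, integration gives $\log P_t(\cdot,x)\in\mathcal V$. Dividing by $\log t$ and letting $t\downarrow0$ gives $\mathrm{dist}(\cdot,x)\in\mathcal V$. ∎

### A.1 Proof of Theorem 1

The second condition implies the first by [1, Proposition 3]. Assume the first, and apply Lemma 1 to the space of *additive* functions $\sum_df_d(z^d)$. Write $x^{d\to b}$ for $x$ with dimension $d$ set to $b$.

*Each edge changes one dimension.* Additivity and $\mathrm{dist}(x,x)=0$ give

$$
\mathrm{dist}(z,x)=\sum_d\mathrm{dist}(x^{d\to z^d},x).
$$

The right side is at least the Hamming distance between $z$ and $x$.

*Each edge ratio depends on that dimension alone.* Let $y\to x$ change dimension $i$, and put $h=h_t^{y,x}$. Both $h$ and $\log h$ are additive. On any $2\times2$ rectangle obtained by varying two dimensions,

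$$
h_{00}+h_{11}=h_{01}+h_{10},\qquad h_{00}h_{11}=h_{01}h_{10}.
$$

Hence $(h_{01}-h_{00})(h_{10}-h_{00})=0$. An additive function that depends on two dimensions violates this on some rectangle, so $h$ depends on at most one. As $t\downarrow0$, we have $h(y)\to\infty$ and $h(x)\to0$. For all sufficiently small $t$, the relevant dimension is therefore $i$. We restrict to such $t$, simultaneously for all edges.

*The same holds for any two states that differ in one dimension.* Suppose $z$ and $x$ differ only in dimension $d$. Let $y\to x$ be the last edge of a shortest path from $z$ to $x$. Then $h_t^{y,x}(z)\to\infty$ and $h_t^{y,x}(x)\to0$, so this edge changes dimension $d$. By induction, every edge of the path changes dimension $d$. Multiplying the edge ratios shows that $P_t(\cdot,z)/P_t(\cdot,x)$ depends only on dimension $d$.

*The kernel is a tensor product.* Fix a state $o$. Additivity of $\log P_t(\cdot,x)$ gives

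$$
P_t(z,x)=P_t(o,x)\prod_d\frac{P_t(o^{d\to z^d},x)}{P_t(o,x)}.
$$

By the previous step, the $d$th factor is unchanged when $x$ changes in a dimension other than $d$. Thus

$$
P_t=\Big(\bigotimes_dF_d\Big)\,\mathrm{diag}(g)
$$

for some $S\times S$ matrices $F_d$ and some vector $g$. Since $P_t$ is invertible, so is each $F_d$. The identity $P_t\mathbf 1=\mathbf 1$ then forces $g=\bigotimes_dF_d^{-1}\mathbf 1$.

It follows that $P_t$ is a tensor product of matrices with unit row sums. These matrices are its one-dimensional marginal kernels, so they are differentiable at $t=0$ and equal the identity there. Differentiating at $t=0$ shows that $R$ factorizes. ∎

### A.2 Proof of Proposition 1

Let $\mathcal V$ be the span of the functions that depend on at most $D-1$ dimensions. By Lemma 1, it suffices to show that $\mathrm{dist}(\cdot,x)\notin\mathcal V$.

Put $A=\{d:z^d\neq x^d\}$. The distance from $z$ to $x$ is the least number of singletons and adjacent pairs needed to cover $A$. If $A$ is the whole cycle, this is $\lceil D/2\rceil$. Otherwise, each maximal arc of $A$ of length $n$ contributes

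$$
\lceil n/2\rceil=\sum_{l=1}^n(-1)^{l-1}(n-l+1).
$$

Summing over the nonempty proper arcs $I$ of the cycle, we obtain

$$
\mathrm{dist}(z,x)=\sum_I(-1)^{|I|-1}\mathbf 1\{I\subseteq A\}+c\,\mathbf 1\{|A|=D\},
$$

where

$$
c=\lceil D/2\rceil-D\sum_{l=1}^{D-1}(-1)^{l-1}\in\{\lceil D/2\rceil,\ \lceil D/2\rceil-D\}.
$$

In particular $c\ne0$. The sum over $I$ belongs to $\mathcal V$. The last indicator does not: its alternating sum over a box $\prod_d\{x^d,b^d\}$ with all $b^d\neq x^d$ is nonzero, whereas that alternating sum vanishes on $\mathcal V$. ∎

## B Proofs for the Generative Process

Let $E_d$ be the uniform law on all $S$ shifts of dimension $d$. Then

$$
E_d^2=E_d,\qquad SE_d=1+(S-1)\sigma_d,\qquad 1-\sigma_d=\kappa(1-E_d). \tag{6}
$$

### B.1 Proof of Proposition 2

Write $x_t=x_0+n$, where $n\sim e^{tr}$ is independent of $x_0$. The pair consisting of $x_t$ and a draw from $m_t^d(x_t)$ has the same law as $(x_t,x_0^d)$. The state after the reset therefore has the law of $x_0+n'$, where $n'$ is $n$ with dimension $d$ set to zero.

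Setting a dimension to zero respects convolution and sends $\sigma_A$ to $\sigma_{A\setminus\{d\}}$. It thus sends $r$ to $r+(1-\sigma_d)\eta_d$. The state after the reset has law $q_t\exp(t(1-\sigma_d)\eta_d)$.

By (6), $(1-\sigma_d)^k=\kappa^{k-1}(1-\sigma_d)$ for $k\ge1$. Summing the exponential series gives $K_{t,d}$. ∎

### B.2 Proof of Theorem 2

We drop time subscripts. Set $\tau=\kappa t$ and $\tau_0=2\log(12S)$, and define the nonnegative measures

$$
\zeta_d=\eta_d-1,\qquad \xi_d=\sigma_d\eta_d=\sum_{A\ni d}c_A\sigma_A,\qquad \xi=\sum_d\xi_d.
$$

Condition (4) gives

$$
\zeta_d=\sum_{A\ne\emptyset,\ A\not\ni d}c_{A\cup\{d\}}\sigma_A\le\sum_j\Gamma_{dj}\xi_j. \tag{7}
$$

It suffices to find $Y_d\ge0$ such that

$$
\sum_dY_dK_d\le-\xi\qquad\text{away from the origin}. \tag{8}
$$

Indeed, $r\le\xi$. We can therefore define a nonnegative measure by $a=-r-\sum_dY_dK_d$ away from the origin and $a(0)=0$. Then (5) holds away from the origin. Both sides of (5) have total mass zero, so it holds at the origin too.

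**Early times: $\tau\le\tau_0$.** Here $1+\tau\le6+2\log S$, so $7\varepsilon(1+\tau)\le1$. Put

$$
W_d=\frac{e^{\tau\eta_d}-1}\kappa,\qquad u_d=\sigma_dW_d,\qquad b=\frac{e^\tau-1}\tau,\qquad L=e^{\tau+1/2}.
$$

Thus $K_d=1+W_d-u_d$. Since $\eta_d\ge1$ as measures,

$$
W_d=t\eta_d\sum_{k\ge0}\frac{(\tau\eta_d)^k}{(k+1)!}\ge bt\,\eta_d,
\qquad\text{and hence}\qquad u_d\ge bt\,\xi_d. \tag{9}
$$

Taking masses in (7) gives $\max_d|\zeta_d|\le\varepsilon(1+\max_d|\zeta_d|)$, so $|\zeta_d|\le2\varepsilon$. Therefore

$$
|u_d|\le e^{\tau(1+2\varepsilon)}\le L. \tag{10}
$$

We have $e^\tau/b=\tau/(1-e^{-\tau})\le1+\tau$, and consequently

$$
2L\,\frac{\kappa\varepsilon}{b}\le4\sqrt e\,\varepsilon(1+\tau)\le1.
$$

We may thus increase the diagonal of $(\kappa/b)\Gamma$ to obtain a nonnegative matrix $B$ whose row sums all equal $1/(2L)$. By (7) and (9), $\tau\zeta_d\le(Bu)_d$. The exponential is monotone on nonnegative measures, so

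$$
1+W_d\le e^{\tau\eta_d}=e^\tau e^{\tau\zeta_d}\le L\exp\big((Bu)_d-\tfrac12\big)=:f_d. \tag{11}
$$

Note that $(Bu)_d-\frac12=\sum_jB_{dj}(u_j-L)$. Applying the identity $e^X-1=X\int_0^1e^{sX}ds$ gives

$$
f_d-L=\sum_jJ_{dj}(u_j-L),\qquad J_{dj}=LB_{dj}\int_0^1e^{-s/2}e^{s(Bu)_d}\,ds.
$$

Each $J_{dj}$ is a nonnegative measure. By (10), $|(Bu)_d|\le1/2$, so $\sum_j|J_{dj}|\le1/2$. Hence the series $G=\sum_{k\ge0}J^k$ converges. Its entries are nonnegative measures, each of its rows has total mass at most $2$, and $G(I-J)=I$.

In vector form, we have shown that

$$
f-u=(I-J)(L\mathbf 1-u).
$$

Define $Y_d=(bt)^{-1}\sum_iG_{id}$. By (11), $K_d\le f_d-u_d$. Using (9) in the last step,

$$
\sum_dY_dK_d\le\frac1{bt}\mathbf 1^\top G(f-u)=\frac1{bt}\sum_d(L-u_d)\le\frac{DL}{bt}-\xi.
$$

This proves (8). The total rate of resets satisfies

$$
\sum_d|Y_d|\le\frac{2D}{bt}=\frac{2\kappa D}{e^\tau-1}. \tag{12}
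$$

**Late times: $\tau>\tau_0$.** Let $\#v$ be the number of nonzero entries of $v$. The norm

$$
\|\mu\|=\sum_v2^{\#v}\,|\mu(v)|
$$

is submultiplicative, and $\|\sigma_d\|,\|E_d\|\le2$. By (7), $\max_d\|\zeta_d\|\le2\varepsilon(1+\max_d\|\zeta_d\|)$, so $\|\zeta_d\|\le1/2$. It follows that

$$
\|\xi\|\le3D,\qquad\|e^{-\tau\eta_d}\|\le e^{-\tau}e^{\tau\|\zeta_d\|}\le e^{-\tau/2}.
$$

Let $v_{\le d}$ be $v$ with all entries after the $d$th set to zero. Define linear maps on measures by

$$
T_d\delta_v=\delta_{v_{\le d}}-\delta_{v_{\le d-1}}.
$$

For every signed measure $w$, we have $E_d(T_dw)=0$, and $\sum_dT_dw=w$ away from the origin. Also

$$
\sum_d\|T_dw\|\le3\|w\|,
$$

because $\sum_{k=1}^n(2^k+2^{k-1})\le3\cdot2^n$.

Write $\mu=\mu^+-\mu^-$ for the decomposition into positive and negative parts, and set

$$
\mu_d(w)=-e^{-\tau\eta_d}\,(T_dw),\qquad\Theta(w)=S\sum_dE_d\,\mu_d(w)^-.
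$$

We have $\Theta(0)=0$, and $\Theta$ is Lipschitz with constant $6Se^{-\tau/2}\le1/2$. The contraction principle gives a unique solution of

$$
w=\xi+\Theta(w),
$$

and this solution satisfies $\|w\|\le2\|\xi\|\le6D$. With $\mu_d=\mu_d(w)$, define

$$
Y_d=\mu_d+SE_d\mu_d^-=\mu_d^++(S-1)\sigma_d\mu_d^-\ge0.
$$

By (6), $K_d=E_d+(1-E_d)e^{\tau\eta_d}$. Hence $E_dK_d=E_d$ and $\mu_dK_d=-T_dw$. Away from the origin,

$$
\sum_dY_dK_d=-w+\Theta(w)=-\xi.
$$

This proves (8). The total rate of resets satisfies

$$
\sum_d|Y_d|\le S\sum_d\|\mu_d\|\le18SDe^{-\tau/2}. \tag{13}
$$

**Number of evaluations.** Each construction is continuous in $t$ on its range. By (12) and (13), the expected number of resets on $[\delta,T]$ is at most

$$
\int_{\kappa\delta}^\infty\frac{2D}{e^\tau-1}\,d\tau+\int_{\tau_0}^\infty18SDe^{-\tau/2}\,d\tau
=2D\log\frac1{1-e^{-\kappa\delta}}+3D.
$$

Finally, $1/(1-e^{-\kappa\delta})\le1+1/\delta$. ∎

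### B.3 Proof of Proposition 3

Compare the learned sampler with the exact sampler started from $q_T$. In both, the event times, dimensions and shifts form the same Poisson process. Only the initial law and the laws of the reset tokens differ.

By the chain rule, the KL divergence between the complete histories equals $\mathrm{KL}(q_T\|\mathrm{Unif})$ plus the expected sum of the token divergences over all resets. The exact process has marginal $q_t$, and resets of dimension $d$ occur at the deterministic rate $|Y_{t,d}|$. The expected sum is therefore the stated integral. Passing from the histories to the final states cannot increase the divergence.

By convexity and data processing, $\mathrm{KL}(q_T\|\mathrm{Unif})$ is at most its value for a point mass corrupted by the singleton events alone. Bounding each dimension by its $\chi^2$ divergence gives $D(S-1)e^{-2\kappa T}\le DSe^{-2T}$.

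The total forward jump rate is at most $|\xi|\le2D$, which gives the total variation bound. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 4

Let $\pi_t$ be the law of $N_t$. Applying a move changes $\pi_t$ by some vector. Let $\mathcal C$ be the cone generated by these finitely many vectors. By Farkas' lemma, a certificate exists if and only if $-\partial_t\pi_t\notin\mathcal C$. We show that the first alternative holds if and only if $-\partial_t\pi_t\in\mathcal C$.

Suppose a tokenwise sampler satisfies (3) at time $t$. For $p_{\rm data}=\delta_z$, its rates are $\sum_dg_{t,d}(x,y,\delta_{z^d})$. Push (3) forward to the corrupted set, and average over a uniformly random $z$.

The entry $P_t(z,x)$ depends only on the set where $z$ and $x$ differ. Under the joint law, $x$ is therefore independent of $N_t$. Given $x$ and $N_t$, the symbols $z^i$ for $i\in N_t$ are independent and uniform on $\mathcal X\setminus\{x^i\}$.

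Now fix $d$, $x$, $y$ and $z^d$. These determine the initial and final status of $d$, and the set $V=\{i\ne d:y^i\neq x^i\}$. Given $x$ and $z^d$, the law of $N_t$ is $\pi_t$ conditioned on the status of $d$. The jump to $y$ corrupts each clean dimension of $V$, and cleans each corrupted one independently with probability $\lambda$. Its contribution is thus a nonnegative multiple of a move vector. Summing the contributions gives $-\partial_t\pi_t\in\mathcal C$.

Conversely, suppose $-\partial_t\pi_t$ is a nonnegative combination of move vectors. Run each move at the rate given by its coefficient, using a draw $b\sim m_t^d(x)$ in place of $x_0^d$. To make $d$ clean, set it to $b$. To make it corrupted, set it to a uniform symbol other than $b$.

For $p_{\rm data}=\delta_z$, both sides of (3) are constant on states with the same corrupted set, and they have the same image on corrupted sets. They are therefore equal. The rates are linear in the denoiser, so for general data

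$$
q_t(x)Q_t(x,y)=\sum_zp_{\rm data}(z)P_t(z,x)Q_t^z(x,y),
$$

where $Q_t^z$ is the rate matrix for $\delta_z$. Hence (3) holds for every $p_{\rm data}$. ∎

### C.2 Proof of Theorem 3

Rescaling time does not affect the existence of an exact sampler, so we use the clock in the definition of ring noise. The hypothesis on $S$ says that the interval

$$
\frac{\log8}\gamma\le t\le\frac{\log(S-1)}{1+2\gamma}
$$

has positive length. We give a certificate at every time in this interval. Put $u=e^{-t(1+2\gamma)}$ and $g=e^{\gamma t}$. Then

$$
g\ge8,\qquad u\ge\lambda,\qquad ug^2=e^{-t}\le\tfrac18,\qquad\lambda\le\tfrac17. \tag{14}
$$

We also use $1+\lambda=\kappa$ and $\kappa/S=\lambda$.

**The certificate.** Let $\phi_i=1$ if dimension $i$ is clean and $\phi_i=-\lambda$ otherwise. Put $\phi_A=\prod_{i\in A}\phi_i$. A uniformly redrawn dimension has $\phi_i$ of mean zero. Hence

$$
\mathbb E\phi_A=\exp\big(-t(|A|+\gamma\,\ell(A))\big),
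$$

where $\ell(A)$ is the number of adjacent pairs that meet $A$. This equals $u$ for a singleton and $u^2g$ for an adjacent pair. Define

$$
f=\frac1{u^2g}\sum_{e}\phi_e-\frac1{4u}\sum_i\phi_i,
$$

where $e$ ranges over the $D$ adjacent pairs. With $f$ held fixed, the time derivative of its mean at $t$ is

$$
-D(2+3\gamma)+\tfrac14D(1+2\gamma)<0.
$$

**The drift of a move.** Consider a move with dimension $d$ and set $V$. Let $s,s'\in\{1,-\lambda\}$ be the initial and final values of $\phi_d$. For $A\not\ni d$, put

$$
w_s(A)=\frac{\mathbb E[\phi_A\mathbf 1\{\phi_d=s\}]}{\mathbb E\phi_A}.
$$

Let $n(A)\le2$ be the number of neighbors of $d$ in $A$. Then $\mathbb E\phi_{A\cup\{d\}}/\mathbb E\phi_A=ug^{n(A)}$. Since $\mathbf 1\{\phi_d=1\}=1/S+\phi_d/\kappa$, we get

$$
w_1(A)=\frac1S+\frac{ug^{n(A)}}\kappa,\qquad w_{-\lambda}(A)=\frac{1-ug^{n(A)}}\kappa. \tag{15}
$$

Both are positive by (14).

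Changing dimension $i$ multiplies the conditional mean of $\phi_i$ by $-\lambda$, whatever its status. Different dimensions are changed independently. The drift is therefore $\Delta_1+\Delta_2$, where $\Delta_1$ collects the terms of $f$ that do not involve $d$:

$$
\Delta_1=-\sum_{e\not\ni d}\big(1-(-\lambda)^{|V\cap e|}\big)w_s(e)+\frac\kappa4\sum_{i\in V}w_s(\{i\}),
$$

$$
\Delta_2=\sum_{j=d\pm1}\big(s'(-\lambda)^{\mathbf 1\{j\in V\}}-s\big)\frac{w_s(\{j\})}{ug}-(s'-s)\frac{w_s(\emptyset)}{4u}.
$$

For $k\in\{0,1,2\}$, we have $1-(-\lambda)^k\ge\kappa k(1-\lambda)/2$. Each $i\in V$ belongs to an adjacent pair $e_i$ that avoids $d$. Thus

$$
\Delta_1\le-\kappa\sum_{i\in V}\Big(\frac{1-\lambda}2\,w_s(e_i)-\frac14\,w_s(\{i\})\Big).
$$

If $s=1$, then $w_1(e_i)\ge w_1(\{i\})$, so $\Delta_1\le0$.

If $s=-\lambda$, then $\kappa w_s(e_i)\ge7/8$ and $\kappa w_s(\{i\})\le1$. Since $1-\lambda\ge6/7$, we obtain $\Delta_1\le-|V|/8$.

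It remains to bound $\Delta_2$ in four cases, using (14) and (15).

- **$s=s'=1$.** Every term is nonpositive.
- **$s=1$, $s'=-\lambda$.** Each neighbor contributes at most $(\lambda^2-1)/\kappa=-(1-\lambda)$. The last term equals $(\lambda/u+1)/4\le1/2$. So $\Delta_2\le0$.
- **$s=-\lambda$, $s'=1$.** We have $w_s(\{j\})\le w_s(\emptyset)$ and $g\ge8$. Each neighbor therefore contributes at most $\kappa w_s(\emptyset)/(8u)$. The last term equals $-\kappa w_s(\emptyset)/(4u)$. So $\Delta_2\le0$.
- **$s=s'=-\lambda$.** Only neighbors in $V$ contribute, each at most $\lambda/(ug)\le1/8$. So $\Delta_2\le|V|/8$.

In every case $\Delta_1+\Delta_2\le0$. By Proposition 4, no tokenwise sampler satisfies (3) for all data at any time in the interval. The proof of that proposition uses only the finitely many point masses. For any given sampler, one of them therefore violates (3) on a set of times of positive measure. ∎

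### C.3 Proof of Proposition 5

Let $\mathcal G$ consist of the empty set, the singletons and the arcs of length three. Write $\triangle$ for symmetric difference.

**Claim.** *For every $d$ and every nonempty set $W$, there is $A\in\mathcal G$ with $d\in A$ and $A\triangle W\notin\mathcal G$.*

Take $d=0$ and suppose the claim fails. Put $H=\{0\}\triangle W$, so $H\ne\{0\}$. Then all four of

$$
H,\qquad H\triangle\{-2,-1\},\qquad H\triangle\{-1,1\},\qquad H\triangle\{1,2\}
$$

belong to $\mathcal G$. We rule out each possibility for $H$.

- If $H$ is empty, the other three sets are pairs, which are not in $\mathcal G$.
- If $H=\{i\}$ with $i\ne0$, the third set forces $i=\pm1$. Then either the second or the fourth set has three elements and is not an arc.
- If $H$ is an arc of length three, it must meet both $\{-2,-1\}$ and $\{1,2\}$. Since $D\ge7$, this forces $H=\{-1,0,1\}$. The second set is then $\{-2,0,1\}\notin\mathcal G$.

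This proves the claim.

Now let $t\downarrow0$, with $D$, $S$ and $\gamma$ fixed. We have $\mathbb P(N_t=\emptyset)=1-O(t)$ and $\mathbb P(N_t\notin\mathcal G)=O(t^2)$. Each nonempty $A\in\mathcal G$ has probability $c_At+O(t^2)$. Define

$$
f(N)=\mathbf 1\{N=\emptyset\}-t^{-1/2}\,\mathbf 1\{N\notin\mathcal G\}.
$$

These probabilities are analytic in time. With $f$ held fixed, the derivative of its mean at $t$ is therefore $-\sum_Ac_A+O(t^{1/2})$, which is negative for small $t$.

For a move, let $W$ consist of $V$, together with $d$ if the move changes the status of $d$. If $W$ is empty, the drift is zero. Suppose $W$ is nonempty.

If the move acts when $d$ is clean, it sends $\emptyset$ to $W$, which lowers $f$ by at least $1$. All other corrupted sets together contribute $O(t^{1/2})$. The drift is at most $-1+O(t^{1/2})$.

If the move acts when $d$ is corrupted, take $A$ from the claim. The move sends $A$ to $A\triangle W\notin\mathcal G$ with probability at least $\lambda^2$. This lowers the mean of $f$ by at least a constant multiple of $t^{1/2}$. Increases in $f$ come only from entering $\emptyset$ or from leaving the complement of $\mathcal G$. Together they contribute $O(t)$.

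Thus $f$ is a certificate for every sufficiently small $t>0$. As in the proof of Theorem 3, no tokenwise sampler is exact. ∎
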